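# Exact Tours from Smooth Andrews Plots: A Price Formula for Regular Spectra and Thresholds for Zero Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strawn found the smoothest isotropic isometries from $\mathbb R^d$ to closed plane curves, and showed that one of them is a projective tour up to an error $O(d^{-1/2})$. We ask how much extra mean quadratic variation an *exact* tour costs on a given dataset. When the covariance eigenvalue gaps satisfy a doubling condition and the smallest eigenvalue is comparable to the median, we determine this price up to constant factors by an explicit formula. We also find thresholds at which an optimally smooth plot can itself be an exact tour. For full-rank data, the threshold is a condition on eigenvalue multiplicities, sharp up to an additive constant. For data of rank $r$ with simple positive eigenvalues, it is corank $(1+o(1))\sqrt r$.

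**Contents.** 1. Introduction. 2. Aesthetic Optimization. 3. Main Results. 4. Lower Bounds via Fourier Coefficients. 5. Tours via Unitary Matrices. 6. Proofs of the Main Results. 7. Conclusion and Future Directions.

## 1. Introduction

### Lossless Visualizations and Tours

A scatterplot of high-dimensional data discards most distances. An Andrews plot [1] keeps them all by drawing each point as a function. A tour [2] shows a moving family of orthogonal projections onto the plane. A linear map from data to plane curves can try to serve both purposes.

1. Wegman and Shen [11] obtained tours from trigonometric functions, at the expense of the isometry property.
2. Strawn [8, 9] posed the *full* minimum mean quadratic variation (MMQV) program, which asks for the smoothest isotropic isometry that is also a tour. He solved the *partial* program, in which the tour constraint is dropped. Using quadratic Gauss sums, he then selected a minimizer with tour error $O(d^{-1/2})$.
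3. Rimerman and Strawn [7] developed the corresponding optimization theory for scalar Andrews plots, without a tour constraint.

We know of no published estimate for the optimal value of the full program.

### Summary of Contributions

1. For regular spectra, defined in Section 3, we determine the difference between the full and partial optimal values up to constant factors, dataset by dataset (Theorem 1).
2. For full-rank data, we determine up to an additive constant which multiplicity patterns allow Strawn's tour error to be zero at no cost in smoothness (Theorem 2).
3. For rank-deficient data with simple positive eigenvalues, we find the asymptotically sharp corank at which this happens (Theorem 3).

The sum-of-squares test for a tour comes from [8], and the summation by parts in Lemma 4 appears in [7]. We also use two standard devices from matrix analysis: writing a Hermitian contraction as an average of two unitaries, and bounding commutators in the Frobenius norm.

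## 2. Aesthetic Optimization

### Constraints

Let $X\in\mathbb R^{d\times N}$ have columns $x_n$, with $d\ge4$. Let $\lambda_1\ge\dots\ge\lambda_d\ge0$ be the eigenvalues of $XX^T/N$, and use a corresponding orthonormal eigenbasis as coordinates.

A function $\Phi:[0,1]\to\mathbb R^{2\times d}$ with $H^1$ entries sends $x$ to the curve $\Phi(t)x$. We write $\phi_k$ for its columns. The constraints of [8] are as follows.

1. **Isotropic isometry:** the $2d$ entries of $\Phi$ are orthonormal in $L^2([0,1])$.
2. **Periodicity and mean zero:** $\Phi(0)=\Phi(1)$ and $\int_0^1\Phi=0$.
3. **Projective tour:** $\Phi(t)\Phi(t)^T=dI_2$ for all $t$.

We call $\Phi$ *admissible* if it satisfies 1 and 2, and an *exact tour* if it satisfies all three.

### The Full and Partial Programs

The objective is
$$\operatorname{MQV}(\Phi;X)=\frac1N\sum_n\|\Phi'x_n\|_{L^2}^2=\sum_k\lambda_k\|\phi_k'\|_{L^2}^2 .$$
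The partial program minimizes it over admissible maps, and has value $8\pi^2\sum_k k^2\lambda_k$ [8]. The full program minimizes it over exact tours. Define
$$\Delta(\Phi)=\frac{\operatorname{MQV}(\Phi;X)}{8\pi^2}-\sum_kk^2\lambda_k,\qquad 
\Delta(X)=\inf_{\Phi\text{ an exact tour}}\Delta(\Phi).$$
We call $\Delta(X)$ the *price* of an exact tour.

Throughout, $\zeta=e^{2\pi it}$, and intervals of indices consist of integers. The eigenvalue gaps are $g_m=\lambda_m-\lambda_{m+1}$ for $m<d$, with $g_d=\lambda_d$. We put $g(I)=\sum_{m\in I}g_m$.

## 3. Main Results

### The Price of an Exact Tour

For $A\ge1$, call the spectrum *$A$-regular* if $\lambda_1>\dots>\lambda_d$, if $\lambda_{\lceil d/2\rceil}\le A\lambda_d$, and if
$$A^{-1}\left(\frac{|I|}{|I'|}\right)^{A}\le\frac{g(I)}{g(I')}\le A\left(\frac{|I|}{|I'|}\right)^{1/A}\tag{1}$$
for all nonempty intervals $I\subset I'\subset[1,d-1]$ with $\max I'\le4\min I'$. This is a doubling condition on the gaps. For $1\le j<d$, define $R_j$ by
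$$\frac1{R_j}=\frac1{jg_j}+\frac1j\sum_{k=j}^{d-j}\frac1{k(\lambda_k-\lambda_{k+j})},$$
where an empty sum is zero.

**Theorem 1.** *For every $A\ge1$ there is a constant $C_A$ such that every dataset with $d\ge4$ and an $A$-regular spectrum satisfies*
$$C_A^{-1}\sum_{j=1}^{d-1}R_j\le\Delta(X)\le C_A\sum_{j=1}^{d-1}R_j .$$
*The upper bound is achieved by a trigonometric polynomial of degree at most $d$.*

The formula has the form of resistors in parallel. In Strawn's plot, coordinate $j$ violates the tour constraint at frequency $2j$. The first term measures how cheaply this can be repaired near frequency $j$. The sum measures how cheaply it can be repaired by coupling higher frequencies.

**Example: power laws.** Let $\lambda_k=k^{-\alpha}+\beta$ with $\alpha>0$ and $\beta\ge0$. This spectrum is regular with $A$ depending only on $\alpha$, and $R_j\asymp\min\{j^{-\alpha},\,j^2d^{-\alpha-1}\}$. Summing on both sides of $j=d^{(\alpha+1)/(\alpha+2)}$ gives
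$$\Delta(X)\asymp_\alpha\begin{cases}d^{1-\alpha},&0<\alpha<1,\\ \log d,&\alpha=1,\\ d^{-(\alpha^2-1)/(\alpha+2)},&\alpha>1.\end{cases}$$

### Zero Price from Repeated Eigenvalues

Let $L$ be the largest multiplicity of an eigenvalue. Let $s$ be the largest index $k$ for which $\lambda_k$ has multiplicity $1$ or $3$, with $s=0$ if there is none.

**Theorem 2.** *There is an absolute constant $C_0$ with the following properties.*

*(a) If $L\ge2s+C_0$, then some minimizer of the partial program is an exact tour. This also holds if $s=0$ and the number of eigenvalues of multiplicity two is not one.*

*(b) If $\lambda_d>0$ and $L\le2s-4$, then no minimizer of the partial program is an exact tour.*

**Example: spiked data.** Suppose $\lambda_1>\dots>\lambda_s>\lambda_{s+1}=\dots=\lambda_d>0$ and $d-s\ge4$. The threshold is then $d=3s+O(1)$, whatever the sizes of the spikes.

### Zero Price from Rank Deficiency

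**Theorem 3.** *Suppose $X$ has rank $r$ and its positive eigenvalues $\lambda_1,\dots,\lambda_r$ are simple.*

*(a) If $d-r<\sqrt r$, then no minimizer of the partial program is an exact tour.*

*(b) For every $\varepsilon>0$, if $r\ge r_0(\varepsilon)$ and $d-r\ge(1+\varepsilon)\sqrt r$, then some minimizer is an exact tour.*

Theorem 3 shows that Theorem 1 needs some hypothesis on the spectrum. For large $r$ and corank about $2\sqrt r$, the price is zero although $R_r>0$.

## 4. Lower Bounds via Fourier Coefficients

Write an admissible map as $\Phi=\sum_{l\ne0}a_l\zeta^l$, with $a_l\in\mathbb C^{2\times d}$ and $a_{-l}=\overline{a_l}$. By orthonormality of the entries and Parseval's identity, the $a_l$ form a Parseval frame of $\mathbb C^{2\times d}$. In particular,
$$\|a_l\|_F\le1,\qquad \sum_{l}\|a_lY^T\|_F^2=2\|Y\|_F^2\quad(Y\in\mathbb C^{2\times d}).\tag{2}$$

For $l\ge1$, let $P_{kl}$ be the squared norm of column $k$ of $a_l$. Then
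$$\sum_lP_{kl}=1,\qquad\sum_kP_{kl}\le1,\qquad\|\phi_k'\|_{L^2}^2=8\pi^2\sum_ll^2P_{kl}.$$
For $1\le m\le d$, define $\mu_m=(m^2+(m+1)^2)/2$ and
$$\xi_m(l)=\begin{cases}\sum_{k\le m}P_{kl},&l>m,\\ 1-\sum_{k\le m}P_{kl},&l\le m.\end{cases}$$

**Lemma 4.** *Every admissible $\Phi$ satisfies*
$$\Delta(\Phi)=\sum_{m=1}^dg_mE_m,\qquad E_m=\sum_{l\ge1}|l^2-\mu_m|\,\xi_m(l).$$
*If $\Delta(\Phi)=0$ and $I$ is the index interval of a positive eigenvalue, then the columns indexed by $I$ use only frequencies $\pm l$ with $l\in I$.*

*Proof.* Since $\lambda_k=\sum_{m\ge k}g_m$, the coefficient of $g_m$ in $\Delta(\Phi)$ is
$$\sum_{l>m}l^2\xi_m(l)-\sum_{l\le m}l^2\xi_m(l).$$
We have $\sum_{l>m}\xi_m(l)=\sum_{l\le m}\xi_m(l)$, so we may replace $l^2$ by $l^2-\mu_m$. This gives $E_m$.

If $\Delta(\Phi)=0$, then $\xi_m\equiv0$ whenever $g_m>0$. Applying this at $m=\max I$, and at $m=\min I-1$ when $\min I>1$, proves the last claim. ∎

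For $1\le k<l$, set
$$\gamma_{kl}=\begin{cases}\displaystyle\sum_{m=k}^{l-1}g_m\min\{l^2-\mu_m,\ \mu_m-k^2\},&l\le d,\\[2mm] \lambda_d(l^2-\mu_d),&l>d.\end{cases}$$
Let $g_1^*=g_1$, and let $g_j^*=\min\{g_{j-1},g_j\}$ for $j>1$. With the convention $1/0=\infty$, define
$$\frac1{\rho_j}=\frac1{jg_j^*}+\sum_{l>j,\ l\ne2j}\frac1{\gamma_{|2j-l|,\,l}} .$$

**Proposition 5.** *Every dataset satisfies $\Delta(X)\ge\frac1{40}\sum_{j<d}\rho_j$.*

*Proof.* Let $\Phi$ be an exact tour. We first show that
$$\sum_{0<|k|<l}\gamma_{|k|,l}\,\|a_ka_l^T\|_F^2\le8\Delta(\Phi).\tag{3}$$
Fix $m<d$, and split $a_l=(a_l',a_l'')$ after column $m$. For $|k|\le m<l$ we have
$$a_ka_l^T=a_k'a_l'^T+a_k''a_l''^T,\qquad\|a_l'\|_F^2=\xi_m(l),\qquad\|a_k''\|_F^2\le\xi_m(|k|).$$
Apply (2) to the first product by summing over $k$, and to the second by summing over $l$. This gives
$$\sum_{0<|k|\le m<l}\min\{l^2-\mu_m,\mu_m-k^2\}\,\|a_ka_l^T\|_F^2\le8E_m .$$
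For $l>d$, (2) gives $\sum_k\|a_ka_l^T\|_F^2=2\xi_d(l)$. Lemma 4 now yields (3).

Next put $y_j=1-P_{jj}=\xi_{j-1}(j)+\xi_j(j)$, where $\xi_0=0$. Both $|j^2-\mu_{j-1}|$ and $|j^2-\mu_j|$ are at least $j/2$, so
$$\sum_{j<d}jg_j^*y_j\le2\Delta(\Phi).\tag{4}$$
Column $j$ of $a_j$ contributes to $a_ja_j^T$ a matrix of Frobenius norm $1-y_j$. The other columns contribute norm at most $y_j$. Hence $\|a_ja_j^T\|_F\ge1-2y_j$.

The Fourier coefficient of $\Phi\Phi^T$ at $2j$ vanishes, that is, $\sum_{k+l=2j}a_ka_l^T=0$. Since $y_j\le\sqrt{y_j}$, it follows that
$$1\le2\sqrt{y_j}+2\sum_{l>j,\ l\ne2j}\|a_{2j-l}a_l^T\|_F .$$
By Cauchy–Schwarz,
$$\rho_j\le4\Big(jg_j^*y_j+\sum_{l>j,\ l\ne2j}\gamma_{|2j-l|,l}\|a_{2j-l}a_l^T\|_F^2\Big).$$
Each pair $(k,l)$ in (3) occurs for at most one $j$. Sum over $j$ and use (3) and (4). ∎

## 5. Tours via Unitary Matrices

### A Single Quadratic Constraint

For $z:[0,1]\to\mathbb C^d$, let $\Phi_z$ have rows $\sqrt2\operatorname{Re}z^T$ and $\sqrt2\operatorname{Im}z^T$. Then
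$$\Phi_z\Phi_z^T=|z|^2I_2+\begin{pmatrix}\operatorname{Re}z^Tz&\operatorname{Im}z^Tz\\ \operatorname{Im}z^Tz&-\operatorname{Re}z^Tz\end{pmatrix}.\tag{5}$$

**Lemma 6.** *Let $U$ be unitary, and let $z=U(\zeta^{\pm1},\zeta^{\pm2},\dots,\zeta^{\pm d})^T$ for any choice of signs. Then $\Phi_z$ is admissible, and it is an exact tour if and only if $\sum_kz_k^2=0$. Moreover,*
$$\Delta(\Phi_z)\le\sum_{k,l}|U_{kl}|^2\,|\lambda_k-\lambda_l|\,|k^2-l^2|.\tag{6}$$

*Proof.* We have $\int z=0$, $\int zz^*=I$, $\int zz^T=0$ and $|z|^2=d$. Together with (5), these give the first two claims.

The matrix $P_{kl}=|U_{kl}|^2$ is doubly stochastic. By Lemma 4, $\Delta(\Phi_z)$ is therefore the sum of $P_{kl}g_m|l^2-\mu_m|$ over all $k,l,m$ with $\min(k,l)\le m<\max(k,l)$. For these indices, $|l^2-\mu_m|\le|l^2-k^2|$. ∎

We build $U$ from the following pieces. *Pairing* two functions $x,y$ means replacing them by $(x+y)/\sqrt2$ and $i(x-y)/\sqrt2$. This is a unitary operation, and the squares of the new functions sum to $2xy$.

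**Pure coordinates.** Given a sign $\epsilon_j$, take $z_j=\sqrt{\epsilon_j}\,\zeta^j$. Its square is $\epsilon_j\zeta^{2j}$.

**Closed blocks.** Let $[k_0,k_1]$ contain at least four indices. For $k_0\le k<(k_0+k_1)/2$, pair $\omega_k\zeta^k$ with $\zeta^{k_0+k_1-k}$, where $|\omega_k|=1$. Leave the middle monomial unchanged if there is one. The squares sum to
$$\Big(2\sum\omega_k+e\Big)\zeta^{k_0+k_1},\qquad e\in\{0,1\}.$$
There are at least two pairs, so the $\omega_k$ can be chosen to make this zero. In particular, exact tours exist for all $d\ge4$.

**Reservoirs.** Fix an offset $o$. *Cell* $p$ consists of the four indices $o+4p+1,\dots,o+4p+4$. Give it a sign $\sigma_p$, and put
$$\alpha_p=o+4p+2+\sigma_p,\qquad\beta_p=o+4p+2-\sigma_p .$$
The cell is then $\{\alpha_p,\beta_p,\alpha_p+1,\beta_p+1\}$.

Let $T$ be a Hermitian matrix indexed by a set of cells, with operator norm $\|T\|\le1/2$. The matrices
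$$V^\pm=T\pm i\sqrt{I-T^2}$$
are unitary. The four coordinates of cell $p$ are obtained by pairing
$$i^p\sum_{p'}V^+_{pp'}\zeta^{\alpha_{p'}}\ \text{ with }\ \zeta^{-\beta_p},\qquad\text{and}\qquad i^p\sum_{p'}V^-_{pp'}\zeta^{\alpha_{p'}+1}\ \text{ with }\ \zeta^{-\beta_p-1}.$$
This is a unitary transformation of monomials of the kind allowed in Lemma 6. The square roots cancel in the sum of squares, which equals $4S(T)$, where
$$S(T)=\sum_{p,p'}i^pT_{pp'}\,\zeta^{4(p'-p)+\sigma_p+\sigma_{p'}}.\tag{7}$$
The tour constraint has thus become linear in $T$.

### Cancelling the Pure Coordinates

We use two concentration inequalities.

- McDiarmid [6]: if a function of $n$ independent variables changes by at most $b$ when one variable changes, then it falls $u$ below its mean with probability at most $\exp(-2u^2/(nb^2))$.
- Tropp [10]: for fixed Hermitian $n\times n$ matrices $H_j$ and independent uniform signs $\epsilon_j$,
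$$\Pr\Big(\big\|\textstyle\sum\epsilon_jH_j\big\|\ge u\Big)\le2n\exp\Big(-u^2\big/\big(2\|\textstyle\sum H_j^2\|\big)\Big).$$

Choose all $\sigma_p$ and $\epsilon_j$ independently and uniformly from $\{\pm1\}$. Write $q_j=\lceil j/2\rceil$.

**Lemma 7.** *Let $D$ be an interval of $|D|$ cells, and let $B\ge2$ be an integer. Let $J$ be a set of positive integers with $B\le|D|-q_j\le2B$ for all $j\in J$. Except with probability $\delta(B)=Ce^{-c\sqrt B}$, where $C,c>0$ are absolute, there is a Hermitian matrix $H$ on $D$ such that*
$$S(H)=\sum_{j\in J}\epsilon_j\zeta^{2j},\qquad\|H\|\le B^{-1/4},\qquad\|H\|_F^2\le\frac{24|J|}{B}.$$
*Its entry $H_{pp'}$ vanishes unless $|p-p'|=q_j$ for some $j\in J$.*

*Proof.* Note that $|J|\le4B$. Fix $j\in J$ and write $q=q_j$. Call $p$ *good* if $p,p+q\in D$ and
$$\sigma_p+\sigma_{p+q}=2j-4q.$$
The right side is $0$ or $-2$, so each candidate is good with probability at least $1/4$. There are at least $B/3$ candidates of each parity.

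The number of good cells of a given parity depends on at most $4B$ signs, and changing one sign changes it by at most two. By McDiarmid's inequality, outside an event of probability $8Be^{-c'B}$, every $j\in J$ has at least $B/24$ good cells of each parity. Fix such a choice of $\sigma$.

For good $p$, let $n_p$ be the number of good cells with the same parity as $p$. Define
$$(H_j)_{p,p+q}=\frac{i^{-p}}{2n_p},\qquad(H_j)_{p+q,p}=\frac{i^{p}}{2n_p},$$
and set all other entries to zero. In (7), the entries above the diagonal contribute exactly $\zeta^{2j}$. Those below contribute
$$i^q\zeta^{2j-8q}\sum_{p\text{ good}}\frac{(-1)^p}{2n_p}=0 .$$
Thus $S(H_j)=\zeta^{2j}$. Also $\|H_j\|\le24/B$ and $\|H_j\|_F^2\le24/B$.

The $H_j$ have disjoint supports, because two indices with the same $q$ require different values of $\sigma_p+\sigma_{p+q}$. Hence $H=\sum_j\epsilon_jH_j$ has the stated Frobenius bound.

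Finally, all $H_j$ are supported on the first $2B$ and last $2B$ cells of $D$, and $\|\sum H_j^2\|\le2304/B$. Tropp's inequality gives $\Pr(\|H\|>B^{-1/4})\le8Be^{-\sqrt B/4608}$. ∎

Fix an absolute constant $\kappa\ge3$ so large that, with $B$ running over the powers of two that are at least $2^{\kappa-1}$,
$$\sum_B\delta(B)<\tfrac12,\qquad\sum_BB^{-1/4}\le2.\tag{8}$$

### Choosing the Reservoir

Take $o=0$, and use the cells $0,\dots,n-1$, where $n=\lfloor d/4\rfloor-1$. The remaining indices form an interval $F$ of size between four and seven.

For an interval $[k,l]$ of indices, put
$$c([k,l])=(\lambda_k-\lambda_l)(l^2-k^2).$$
We use the same notation for a cell or an interval of cells.

The *level* of cell $p$ is $\nu(p)=\lfloor\log_2(p+1)\rfloor$. A *window of level $\nu$* is an interval of cells $[u2^{\nu+\kappa},(u+1)2^{\nu+\kappa})\subset[0,n)$ with $u\ge1$. Set
$$\Gamma_\nu=2^\nu\sum_{D\text{ a window of level }\nu}\frac1{c(D)} .$$

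**Proposition 8.** *If $\lambda_1>\dots>\lambda_d$, there is an exact tour $\Phi$ of degree at most $d$ with*
$$\Delta(\Phi)\le C\Big(c(F)+\sum_{p<n}\min\{c(p),\,1/\Gamma_{\nu(p)}\}\Big),$$
*where $C$ is absolute.*

*Proof.* Let $K\ge1$ be a large absolute constant. Call cell $p$ *pure* if $c(p)>K/\Gamma_{\nu(p)}$, and *mixed* otherwise.

*Step 1: windows containing a pure cell contribute at most half of $\Gamma_\nu$.* The last index of any window is at most twice its first.

Let $\nu'>\nu$. A window $D'$ of level $\nu'$ splits into $M=2^{\nu'-\nu}$ windows $D$ of level $\nu$. Their eigenvalue drops sum to at most that of $D'$, so $\sum_Dc(D)\le Cc(D')/M$. Cauchy–Schwarz gives $\sum_D1/c(D)\ge M^3/(Cc(D'))$. Therefore
$$\Gamma_{\nu'}\le C4^{\nu-\nu'}\Gamma_\nu .$$

Suppose a window $D$ of level $\nu$ contains a pure cell $p$ of level $\nu'$. Then $\nu'\ge\nu+\kappa$ and $c(D)\ge|D|c(p)/2$, so
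$$2^\nu/c(D)\le\Gamma_{\nu'}/K.$$
At most $2^{\nu'-\nu}$ windows of level $\nu$ meet the cells of level $\nu'$. The total contribution of such windows is thus at most
$$\frac CK\sum_{\nu'>\nu}2^{\nu-\nu'}\Gamma_\nu\le\frac{\Gamma_\nu}2$$
when $K$ is large.

*Step 2: construction.* Let $J_\nu$ be the set of indices in the pure cells of level $\nu$. We consider only levels with $J_\nu\ne\emptyset$, for which $\Gamma_\nu>0$. For $j\in J_\nu$ we have $q_j<2^{\nu+2}$. Lemma 7 therefore applies to $J_\nu$ and each window of level $\nu$, with $B_\nu=2^{\nu+\kappa-1}$.

Among the windows consisting of mixed cells, weighted by $1/c(D)$, those on which Lemma 7 fails carry more than half the weight with probability at most $2\delta(B_\nu)$. This is Markov's inequality. By (8), we can fix signs for which this happens at no level.

Let $\mathcal D_\nu$ be the family of windows of level $\nu$ that consist of mixed cells and on which the lemma succeeds. Write $H_D$ for the resulting matrices. By Step 1,
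$$\sum_{D\in\mathcal D_\nu}\frac1{c(D)}\ge2^{-\nu-2}\Gamma_\nu .$$
Choose weights $\tau_D$ proportional to $1/c(D)$ that sum to one on each $\mathcal D_\nu$, and set
$$T=-\frac14\sum_\nu\sum_{D\in\mathcal D_\nu}\tau_DH_D .$$
Windows of one level are disjoint, so (8) gives $\|T\|\le1/2$.

Use pure coordinates in the pure cells, the reservoir defined by $T$ on the mixed cells, and a closed block on $F$. The sum of all squares is
$$\sum_\nu\sum_{j\in J_\nu}\epsilon_j\zeta^{2j}+4S(T)=0.$$
By Lemma 6, this is an exact tour.

*Step 3: cost.* Let $D(p,p')$ be the smallest dyadic interval of cells containing $p$ and $p'$. Here dyadic intervals are truncated to $[0,n)$. By (6),
$$\Delta(\Phi)\le7c(F)+2\sum_{p\text{ mixed}}c(p)+\sum_\pm\sum_{p,p'}|V^\pm_{pp'}|^2c(D(p,p')).\tag{9}$$

Let $\widehat D$ denote the parent of a dyadic interval $D$. Telescoping gives
$$2c(D(p,p'))-c(p)-c(p')=\sum_{D:\ \mathbf 1_D(p)\ne\mathbf 1_D(p')}\big(c(\widehat D)-c(D)\big),\tag{10}$$
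and every summand is nonnegative.

The functions $x\pm i\sqrt{1-x^2}$ are $2$-Lipschitz on $[-1/2,1/2]$. Working in an eigenbasis of $T$, we get
$$\|\Pi V^\pm-V^\pm\Pi\|_F\le2\|\Pi T-T\Pi\|_F$$
for every matrix $\Pi$. Apply this to the coordinate projection onto each $D$, square, and sum with the weights in (10). Since $V^\pm$ is unitary,
$$\sum_{p,p'}|V^\pm_{pp'}|^2c(D(p,p'))\le\sum_{p\text{ mixed}}c(p)+4\sum_{p,p'}|T_{pp'}|^2c(D(p,p')).$$

Different levels use different values of $q_j$, so all the matrices $H_D$ have disjoint supports. The last sum is consequently at most
$$\sum_\nu\frac{24|J_\nu|}{B_\nu}\sum_{D\in\mathcal D_\nu}\tau_D^2c(D)\le C\sum_\nu\frac{|J_\nu|}{\Gamma_\nu}=4C\sum_{p\text{ pure}}\frac1{\Gamma_{\nu(p)}} .$$
Substitute into (9) and use the definition of pure and mixed cells. ∎

## 6. Proofs of the Main Results

### Proof of Theorem 1

Implied constants in this proof may depend on $A$.

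*Consequences of regularity.* Put $G(x)=g([\lceil x/2\rceil,x])$ for integers $1\le x<d$. If $x\le x'\le2x$ and $x'<d$, applying (1) inside $[\lceil x/2\rceil,x']$ shows that $G(x)\asymp G(x')$. Iterating, we obtain
$$G(x)\lesssim(d/x)^{C}\,G(d-1)\lesssim(d/x)^C\lambda_d\tag{11}$$
for some $C=C(A)$. We also have, for intervals $I\subset I'\subset[1,d-1]$,
$$g(I')\lesssim g(I)\quad\text{if }\max I'\lesssim\min I'\text{ and }|I'|\lesssim|I|.\tag{12}$$
Indeed, either (1) applies directly, or $|I|\gtrsim\max I'$ and both sides are comparable to $G(\max I')$.

*Lower bound.* By Proposition 5, it suffices to prove $1/\rho_j\lesssim1/R_j$. Condition (1) gives $g_j^*\gtrsim g_j$.

Consider a term of $1/\rho_j$ with $l\le d$. Write $k=|2j-l|$, $v=(l+k)/2$ and $h=(l-k)/2$. For $v\le m<v+\lceil h/2\rceil$, both $l^2-\mu_m$ and $\mu_m-k^2$ are at least $hv/2$. Hence (1) gives
$$\gamma_{kl}\gtrsim hv(\lambda_v-\lambda_{v+h}).$$

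- If $l<2j$, then $v=j$, and (1) gives $\gamma_{kl}\gtrsim jh^{1+1/A}g_j$. These terms sum to $O(1/(jg_j))$.
- If $l>2j$, then $h=j$ and $j<v\le d-j$. These terms are bounded by a constant times the sum in the definition of $1/R_j$.

The terms with $l>d$ total $O(\ell/(d\lambda_d))$, where $\ell=\log(2d)$. It remains to show that $R_j\lesssim d\lambda_d/\ell$.

Suppose first that $j\le d/(4\ell)$. There are at least $d/4$ indices $k\in[\lceil d/2\rceil,d-j]$, and their differences $\lambda_k-\lambda_{k+j}$ sum to at most $Aj\lambda_d$. Cauchy–Schwarz gives
$$\frac1{R_j}\gtrsim\frac d{j^2\lambda_d}\gtrsim\frac\ell{d\lambda_d}.$$
If instead $j>d/(4\ell)$, then (1) and (11) give
$$R_j\le jg_j\lesssim j^{1-1/A}G(j)\lesssim d^{1-1/A}\ell^C\lambda_d\lesssim d\lambda_d/\ell .$$

*Upper bound.* We apply Proposition 8. By (12), $c(F)\lesssim(d-1)g_{d-1}=R_{d-1}$, and $c(p)\lesssim jg_j$ for each index $j$ in cell $p$. It therefore suffices to show, with $\nu=\nu(p)$, that
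$$\frac1j\sum_{k=j}^{d-j}\frac1{k(\lambda_k-\lambda_{k+j})}\lesssim\frac1{jg_j}+\Gamma_\nu,\tag{13}$$
since this implies $\min\{c(p),1/\Gamma_\nu\}\lesssim R_j$.

A window of level $\nu$ contains $w=2^{\nu+\kappa+2}$ indices, and $j\le w\lesssim j$. For $k\le4w$, (12) gives $\lambda_k-\lambda_{k+j}\gtrsim g_j$. These terms contribute $O(1/(jg_j))$ to the left side of (13).

For $k>4w$, let $D$ be the last window of level $\nu$ whose indices are all at most $k-7$. Such a window exists, and its indices lie in $(k-3w,k]$. By (12),
$$c(D)\lesssim wk(\lambda_k-\lambda_{k+j}).$$
Each window is selected by at most $2w$ values of $k$. These terms therefore contribute $O\big((w^2/j)\sum_D1/c(D)\big)=O(\Gamma_\nu)$. This proves (13). ∎

### Proof of Theorem 2

*(a)* We construct a unitary $U$ that mixes only indices with equal eigenvalues. Then (6) gives $\Delta(\Phi_z)=0$.

Use pure coordinates for the set $J\subset[1,s]$ of indices of multiplicity one or three. For a double eigenvalue with indices $k,k+1$, pair $\omega\zeta^{k+1}$ with $\zeta^{-k}$, where $|\omega|=1$. The squares sum to $2\omega\zeta$. If there are at least two such pairs, choose their phases to sum to zero. Use closed blocks for multiplicities at least four. This proves the second assertion of (a).

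Now suppose $L\ge2s+C_0$. We treat one eigenvalue of multiplicity $L$ differently. If there is exactly one double eigenvalue, remove the first two indices of this large block and use them as a second pair. Divide the remaining indices into $n\ge(L-9)/4$ consecutive cells, followed by a closed block of size between four and seven.

For $C_0=11+2^{\kappa+1}$, we have $n-q_j\ge2^{\kappa-1}$ for all $j\in J$. Partition $J$ into the sets
$$J_B=\{j\in J:\ B\le n-q_j<2B\},$$
where $B\ge2^{\kappa-1}$ runs over powers of two. Apply Lemma 7 to each $J_B$, taking $D$ to be all $n$ cells. By (8), some choice of signs succeeds for every $B$.

The resulting matrices $H_B$ give $T=-\frac14\sum_BH_B$ with $\|T\|\le1/2$. The reservoir defined by $T$ cancels the squares of all the pure coordinates, so $\Phi_z$ is an exact tour.

*(b)* Suppose $\Phi$ is an exact tour with $\Delta(\Phi)=0$. By Lemma 4, the columns belonging to the index interval $I=[k_0,k_1]$ of an eigenvalue have the form
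$$\Phi_I=\zeta^{k_0}w(\zeta)+\overline{\zeta^{k_0}w(\zeta)},$$
where $w$ is a $2\times|I|$ matrix polynomial of degree less than $|I|$. The coefficients of $w$ and their conjugates form a Parseval frame of $2|I|$ vectors in $\mathbb C^{2\times|I|}$. They are therefore orthonormal.

The product $\Phi_I\Phi_I^T$ consists of $\zeta^{2k_0}ww^T$, its conjugate, and terms with frequencies of absolute value less than $L$. The intervals $[2k_0,2k_1]$ are disjoint for different eigenvalues. For the interval with $k_1=s$, we have $2k_0\ge2s-4\ge L$. The tour constraint therefore forces $ww^T=0$ for this interval.

If $|I|=1$, this is impossible because $w\ne0$.

Suppose $|I|=3$. A subspace of $\mathbb C^3$ on which the bilinear form $x^Ty$ vanishes has dimension at most one. Hence $w$ has rank one and factors over $\mathbb C[\zeta]$ as
$$w=uv^T,\qquad v^Tv=0,\qquad\deg u+\deg v\le2 .$$

If $\deg v\le1$, the coefficients of $v$ span such a subspace, so they lie on one complex line. Some nonzero $x\in\mathbb R^3$ then satisfies $v^Tx\equiv0$. Thus $\Phi_Ix\equiv0$, contradicting the isometry condition.

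So $u$ is constant, and we may take $|u|=1$. The coefficients $v_0,v_1,v_2$ of $v$ are then orthonormal, which makes $W=(v_e^Tv_f)_{e,f=0}^2$ unitary. The identity $v^Tv=0$ gives
$$W_{00}=W_{01}=0,\qquad W_{11}=-2W_{02}.$$
The first row forces $|W_{02}|=1$, so $|W_{11}|=2$. This is impossible for a unitary matrix. ∎

### Proof of Theorem 3

*(a)* Let $\Phi=\Phi_z$ be an exact tour with $\Delta(\Phi)=0$. By Lemma 4 and orthonormality, $z_k=\omega_k\zeta^{\pm k}$ with $|\omega_k|=1$ for $k\le r$. Thus $Z=\sum_{k\le r}z_k^2$ has $L^2$ norm $\sqrt r$.

By (5), the first $r$ columns contribute to $\Phi\Phi^T$ a matrix with eigenvalues $r\pm|Z(t)|$. The remaining contribution is positive semidefinite. Hence $|Z(t)|\le d-r$ for all $t$, and so $d-r\ge\sqrt r$.

*(b)* We use two published results.

- Kahane [5] (see also [3]): as $n\to\infty$, there are polynomials with $n$ consecutive unimodular coefficients whose maximum modulus on the unit circle is $(1+o(1))\sqrt n$.
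- The matrix Fejér–Riesz theorem (see [4]): a matrix trigonometric polynomial that is positive definite on the unit circle equals $QQ^*$ there, for a square matrix polynomial $Q$.

Choose $r'\in\{r,r+1\}$ so that $d-r'=2h$ is even. For large $r$, we have $h\ge2$, and Kahane's theorem gives unimodular $\omega_k$ with
$$\Big|\sum_{k\le r'}\omega_k^2\zeta^{2k}\Big|<2h\quad\text{for all }t.$$
Let $\Phi_1$ be the $2\times r'$ matrix associated with $z_k=\omega_k\zeta^k$. By (5), the real symmetric matrix
$$M=\frac{dI_2-\Phi_1\Phi_1^T}{2h}$$
is positive definite and has mean $I_2$. Factor it as $M=QQ^*$.

Choose an integer $b>\max\{r',\deg Q\}$, and define a $2\times h$ matrix $Y$ by
$$Y_{ek}=e^{2\pi iek/h}\,\zeta^{b(2k+e)},\qquad e\in\{0,1\},\quad 1\le k\le h .$$
Then $YY^*=hI_2$. The entries of $QY$ use only positive frequencies greater than $r'$. Different entries of $Y$ move the frequencies of $Q$ into disjoint bands, so
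$$\int_0^1(QY)_{ek}\overline{(QY)_{e'k'}}\,dt=\delta_{kk'}\int_0^1M_{ee'}\,dt=\delta_{kk'}\delta_{ee'} .$$

It follows that
$$\Phi=\big(\Phi_1\quad\sqrt2\operatorname{Re}(QY)\quad\sqrt2\operatorname{Im}(QY)\big)$$
is admissible. It satisfies $\Phi\Phi^T=\Phi_1\Phi_1^T+2hM=dI_2$. Column $k$ has frequency $k$ for $k\le r$, and $\lambda_k=0$ for $k>r$. Hence $\Delta(\Phi)=0$. ∎

## 7. Conclusion and Future Directions

For regular spectra, the smoothness lost by requiring an exact tour is an explicit function of the eigenvalue gaps, up to constants. Sufficiently large multiplicity or corank removes the loss entirely. Three questions remain.

**Sharp constants.** We have not optimized $C_A$ or $C_0$. What is the leading constant in the power-law example, and what decides the general case $2s-4<L<2s+C_0$?

**Irregular spectra.** Proposition 5 holds for every spectrum, and Proposition 8 holds for every spectrum with distinct eigenvalues, but the two bounds need not agree. A general formula would have to account for the frequencies above $d$ used in Theorem 3.

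**Deterministic constructions.** The reservoirs rely on random signs. Explicit choices with small constants would make them easier to use in filament plots.
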